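# Isoperimetry, Not the Eigengap, Limits the Stability of Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encoding (PE) tells a graph neural network where each node lies, and it should survive errors in the graph. Guarantees for truncated spectral PE depend on an eigengap, which vanishes on large geometric graphs. We determine exactly how much perturbation the best possible PE can withstand on random geometric graphs on the sphere. Let an adversary insert or delete as many edges as cross the boundary of a cap that holds a fraction $\nu\le 1/2$ of the nodes. We give a polynomial-time PE that still locates a fraction $1-\nu-o(1)$ of the nodes, up to one orthogonal transformation. No PE can do better. For connection radius $r$, the critical fraction of edited edges is therefore of order $r$, whereas Laplacian Eigenmap can fail at order $r^2$. We also construct an exactly equivariant PE that is stable on all graphs and has the optimal stability constant, up to a constant factor.

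## 1 Introduction

Message passing cannot tell apart nodes with the same local structure, which limits graph neural networks (GNN) on tasks such as link prediction. PE addresses this by giving each node coordinates, most often from Laplacian Eigenmap (LE) (Belkin & Niyogi, 2003). Wang et al. (2022) argued that these coordinates should be compared up to the orthogonal group $\mathrm O(p)$ and should be stable under arbitrary perturbations of the graph. They proved such stability for LE and for their PEG layer, with a constant governed by an inverse eigengap. This leaves a basic question. Is the eigengap a limit on every method that finds positions, or only on the spectral method?

The question matters most when nodes really have positions. Suppose they lie on a sphere in $\mathbb R^p$ and are linked when their distance is at most $r$. This is the setting LE is designed for: the first nonconstant eigenfunctions of the sphere are its coordinates, and $\mathrm O(p)$ is its symmetry group. Yet the eigengap is only $O(r^2)$, and inserting an $O(r^2)$ fraction of edges can make LE confuse antipodal points (Lemma 3.3). Shortest-path distances are even more fragile, since a few shortcuts change most of them.

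In this work, we find the true limit, including its constant (Theorem 3.4). Let $k_*$ be the number of edges that cross an equator, which is a fraction of order $r$ of all edges. On the two-dimensional sphere, after $\varepsilon k_*$ adversarial edits with $\varepsilon\le1$, the largest fraction of nodes that a PE can guarantee to locate is

$$\frac{1+\sqrt{1-\varepsilon^2}}2 .$$

In every dimension the answer is given by the isoperimetric profile of the sphere, and it is attained in polynomial time. No combination of shortcuts, deletions and regluing does more harm than cutting out a single cap.

*The key idea is to score an embedding by how many edges must be discarded to make it consistent with the graph.* We prove that every evenly spread embedding with score $O(k_*)$ arises, in the limit, by cutting the sphere into pieces and moving each piece rigidly. The cuts are paid for out of the adversary's budget, so isoperimetry forces one piece to be large.

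We then turn to the Lipschitz notion of stability used by Wang et al. (2022). A convex program gives a version of shortest-path distance that is stable on all graphs, with edge betweenness in the role of the inverse eigengap (Theorem 3.6). It yields a PE whose stability constant has the optimal order (Theorem 3.7).

### 1.1 Other related works

SPE (Y. Huang et al., 2024) softens the partition into eigenspaces, but its bound retains the gap at the truncation point. PEARL (Kanatsoulis et al., 2025) has a gap-free bound inherited from graph filters. Neither work asks how stable a PE can be if it must recover positions.

Recovery of latent geometry is well studied for graphs drawn from a model (Arias-Castro et al., 2021; Dani et al., 2022; H. Huang et al., 2026; Fernandez & Zhu, 2026). The closest work on corrupted graphs is Parthasarathy et al. (2017), who approximate the graph metric under *random* insertions and deletions. We know of no earlier threshold for adversarial edits.

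Several of our tools have precedents. Theorem 3.5 is a spherical, measure-preserving relative of the piecewise rigidity theorem of Chambolle et al. (2007), although its proof is different. Splitting a long step into short ones appears in Gobbino (1998) and Kindler et al. (2018). We pass from points to the continuum by a transport map, as in García Trillos & Slepčev (2016). Our programs draw on spreading metrics (Leighton & Rao, 1999; Even et al., 2000) and maximum variance unfolding (Weinberger & Saul, 2006). Deducing stability from strong convexity follows Bousquet & Elisseeff (2002).

## 2 Notations and Preliminaries

Graphs are simple and undirected, with node set $[N]$. We write $\operatorname{avg}$ for the average over all $N^2$ ordered pairs of nodes. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$.

**Definition 2.1 (PE and PE-matching).** A PE maps a graph, possibly at random, to a matrix $Z\in\mathbb R^{N\times p}$ with rows $Z_u$. As in Wang et al. (2022), let $\eta(Z,Z')=\min_{Q\in \mathrm O(p)}\|Z-Z'Q\|_{\mathrm F}$.

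Fix $D\ge2$ and $p=D+1$. Let $\mathbb S\subset\mathbb R^p$ be the unit sphere, with geodesic distance $d$ and uniform probability measure $\sigma$. The distance between two independent uniform points has density $\alpha_D\sin^{D-1}\ell$ on $[0,\pi]$, where $\alpha_D$ is a normalizing constant. Put

$$V(h)=\int_0^h\alpha_D\sin^{D-1}\ell\,d\ell,\qquad c_D=\frac{\alpha_D}{\pi(D+1)} .$$

Thus $V(h)$ is the measure of a cap of radius $h$.

**Definition 2.2 (Geometric graph).** Draw $x_1,\dots,x_N$ independently from $\sigma$, and let $Z^\star$ have these rows. The graph $G$ joins $u\ne v$ when $d(x_u,x_v)\le r$. We assume throughout that

$$r\to0,\qquad Nr^D/\log N\to\infty .$$

Let $\kappa=NV(r)$ be the typical degree, and let $k_*=\tfrac12c_DN^2r^{D+1}$. W.h.p., $k_*$ has order $r|E(G)|$.

**Definition 2.3 (Isoperimetric profile).** Define $J:[0,1]\to[0,1]$ by $J(V(\theta))=\sin^{D-1}\theta$. For $\varepsilon\in[0,1]$, let $\nu(\varepsilon)\in[0,\frac12]$ solve $J(\nu)=\varepsilon$.

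The function $J$ is symmetric about $1/2$, where it equals 1. It is strictly concave, because $J'(V(\theta))=(D-1)\cot\theta/\alpha_D$. Also, $\nu(\varepsilon)$ has order $\varepsilon^{D/(D-1)}$.

**Lemma 2.4.** Let $X,X'$ be independent with law $\sigma$. Every measurable $F\subset\mathbb S$ satisfies

$$\liminf_{h\to0}\frac{\mathbb P\big(d(X,X')\le h,\ 1_F(X)\ne1_F(X')\big)}{c_Dh^{D+1}}\ \ge\ J(\sigma(F)).$$

If $F$ is a fixed cap, then w.h.p. the number of edges of $G$ that leave $F$ is $(J(\sigma(F))+o(1))k_*$.

## 3 Optimally Stable Positional Encoding

### 3.1 Our Goal: Keeping Positions Correct under Arbitrary Edits

**Definition 3.1 (Adversary and accuracy).** An adversary with budget $k$ sees the points and knows the PE, but not its random choices. It inserts a set $E^+$ of edges into $G$ and deletes a set $E^-$, with $|E^+|+|E^-|\le k$. The PE sees only the resulting graph $H$. The accuracy of its output $Z$ at tolerance $\zeta$ is

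$$\operatorname{acc}_\zeta=\max_{Q\in\mathrm O(p)}\frac1N\,\#\{u:\|Z_u-Qx_u\|\le\zeta\}.$$

**Definition 3.2 (PE-stability).** A deterministic PE is $C$-stable if, for all graphs $H,H'$ and all permutations $P$,

$$\eta\big(\mathrm{PE}(H),P\,\mathrm{PE}(H')\big)^2\le C^2\,|E(H)\,\triangle\, E(PH')| .$$

This is the form of Lemma 3.5 of Wang et al. (2022), with adjacency matrices in place of Laplacians. It implies permutation equivariance up to $\mathrm O(p)$.

**The eigengap is a real obstacle for LE.** Let $Z_{\mathrm{LE}}=\sqrt{N/p}\,[\phi_2,\dots,\phi_{p+1}]$, where $\phi_1,\phi_2,\dots$ are orthonormal eigenvectors of the normalized Laplacian in increasing order of eigenvalue.

**Lemma 3.3.** Suppose that $Nr^{D+2}/\log N\to\infty$. W.h.p., one can insert $O(r^2|E(G)|)=o(k_*)$ edges so that $\eta(Z_{\mathrm{LE}},Z^\star)^2\ge N/2$.

### 3.2 An Optimal PE based on Counting Inconsistent Edges

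The following is our main result.

**Theorem 3.4.** Fix $\varepsilon\in(0,1]$, and let the budget be $\varepsilon k_*$.

1. There is a randomized polynomial-time PE, which is given $D$ and $r$ but not $\varepsilon$, with the following property. Against every adversary and for every $\zeta>0$, w.h.p.
$$\operatorname{acc}_\zeta\ge1-\nu(\varepsilon)-\zeta .$$
2. For every $\xi>0$ there are $\zeta>0$ and an adversary that only deletes edges, such that every PE satisfies
$$\limsup_{N\to\infty}\mathbb P\big(\operatorname{acc}_\zeta>1-\nu(\varepsilon)+\xi\big)\le\xi .$$

For $\varepsilon>1$, both statements hold with $1-\nu(\varepsilon)$ replaced by $c\,\varepsilon^{-D}$ in part 1 and by $1/\varepsilon$ in part 2. Here $c>0$ depends only on $D$.

In particular, after $o(k_*)$ edits almost every node can still be located.

**The construction.** For weights $z\ge0$ on $E(H)$ and a real number $h$, define

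$$R_z^h(u,v)=\max\big\{(1-z(W))_+:\ W\text{ is a walk from }u\text{ to }v\text{ in }H,\ r|W|\le h\big\}.$$

Here $|W|$ is the number of steps, $z(W)$ is their total weight, and an empty maximum is 0. One should read $z_e$ as the extent to which edge $e$ is discarded. Then $R^h_z$ measures whether a short route survives. Set

$$\omega=\Big(\frac{\log N}{Nr^D}\Big)^{\frac1{D+3}},\qquad \delta=\max\Big\{(\omega+r)^{1/3},\frac1{\log\log N}\Big\},\qquad\tau=\delta^{1/5}.$$

All three tend to 0. The PE has three steps.

1. *Form clusters.* Minimize $\|z\|_1$ subject to $\operatorname{avg}R_z^\delta(u,v)\le(1+\delta)V(\delta)$. Draw $\lceil1/(\delta V(\delta))\rceil$ independent uniform anchor nodes. Assign each node $u$ to the first anchor $a$ with $R^\delta_z(u,a)\ge1/2$, or to the first anchor if there is none.

2. *List candidates.* Fix a $\delta$-net of $\mathbb S$ of size $O(\delta^{-D})$. List all maps $y$ from nodes to the net that are constant on clusters and satisfy
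$$\operatorname{avg}e^{\langle y_u,y_v\rangle}\le\iint e^{\langle x,x'\rangle}d\sigma\,d\sigma+\tau. \tag{1}$$

3. *Choose the cheapest.* For each candidate $y$, minimize $\|z\|_1$ subject to
$$\operatorname{avg}R_z^{\,d(y_u,y_v)-\tau}(u,v)\le\tau. \tag{2}$$
Output $Z_u=y_u$ for a candidate of least cost. If there is no candidate, output anything.

Condition (1) makes the points spread evenly. Condition (2) requires $z$ to block almost all walks that are too short to be consistent with $y$. Relabeling the input at random makes the PE equivariant in distribution.

**Why it works.** The analysis reduces to a rigidity theorem. Let $\gamma$ be a probability measure on $\mathbb S\times\mathbb S$ with both marginals equal to $\sigma$. It describes the true and the reported position of a random node. Draw $(X,Y)$ and $(X',Y')$ independently from $\gamma$, and write

$$A=d(X,X'),\qquad B=d(Y,Y').$$

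**Theorem 3.5.** Let $\varepsilon<\infty$, and suppose that

$$\mathbb P(A\le h<B)\le\varepsilon c_Dh^{D+1}\qquad\text{for all }h\in(0,1). \tag{3}$$

Then there are a countable measurable partition $(F_i)$ of $\mathbb S$ and matrices $Q_i\in\mathrm O(p)$ such that, almost surely, $Y=Q_iX$ whenever $X\in F_i$. Moreover,

$$\max_iJ(\sigma(F_i))\le\varepsilon,\qquad\sum_iJ(\sigma(F_i))\le2\varepsilon. \tag{4}$$

The largest piece has measure at least $1-\nu(\varepsilon)$ if $\varepsilon\le1$, and at least $c\,\varepsilon^{-D}$ if $\varepsilon>1$.

### 3.3 Generalized to All Graphs: The Optimal Stability Constant

We next give a construction that is Lipschitz on all inputs. For parameters $r,\beta>0$, let $\rho_H$ be the unique minimizer of

$$\Phi_H(\rho)=\operatorname{avg}(\pi-\rho_{uv})^2+\beta\sum_{uv\in E(H)}(\rho_{uv}-r)_+$$

over pseudometrics $\rho$ on $[N]$ with values at most $\pi$. This is a convex quadratic program of polynomial size. It pushes nodes apart and pays a linear price for stretching an edge beyond length $r$.

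**Theorem 3.6.** The map $H\mapsto\rho_H$ is permutation equivariant and has the following properties.

1. For all graphs $H,H'$, we have $\operatorname{avg}(\rho_H-\rho_{H'})^2\le\frac{\pi\beta}2|E(H)\triangle E(H')|$.
2. Let $\rho^\star\le\pi$ be a pseudometric that is at most $r$ on the edges of $H$. Suppose each pair $(u,v)$ is joined by a randomly chosen walk $W_{uv}$ in $H$ with $r|W_{uv}|\le\rho^\star_{uv}+\xi$, where $\xi\ge 0$. Suppose also that, for a uniform pair, each edge is traversed at most $\beta/2\pi$ times in expectation. Then $\operatorname{avg}(\rho_H-\rho^\star)^2\le2\pi\xi$.

For example, take any connected graph. Let $b$ be its largest normalized edge betweenness, meaning the largest probability that an edge lies on a random shortest path between a uniform pair. Choose $r=\pi/\mathrm{diam}$ and $\beta=2\pi b$. The program then returns exactly the rescaled shortest-path distances, a basic form of distance encoding (Li et al., 2020). After any $k$ edits, its mean squared error is at most $bk$, with distances measured in units of the diameter.

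To obtain coordinates, let $\mu_1\ge\mu_2\ge\cdots$ and $\psi_1,\psi_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the matrix with entries $\frac1N\cos(\rho_H)_{uv}$. Output

$$Z=\sqrt{Np}\,\big[(\mu_1-\mu_{p+1})\psi_1,\ \dots,\ (\mu_p-\mu_{p+1})\psi_p\big]. \tag{5}$$

**Theorem 3.7.** Fix $\xi\in(0,1/4]$. For a suitable $\beta$, the PE (5) is $C$-stable on all graphs with $C^2=O(N/(\xi k_*))$, and w.h.p. it satisfies $\eta(\mathrm{PE}(G),Z^\star)^2\le\xi N$. Conversely, for large $N$, every $C$-stable PE that reaches this accuracy with probability at least $2/3$ has $C^2\ge N/(100k_*)$.

**Remark.** The distance estimate does not need the sphere. Suppose the points are uniform on a closed connected $D$-dimensional Riemannian manifold of diameter at most $\pi$. For a suitable $\beta$, w.h.p. every $H$ within $k$ edits of $G$ satisfies

$$\operatorname{avg}\big((\rho_H)_{uv}-d(x_u,x_v)\big)^2=O\big(\xi+k/(\xi k_*)\big),$$

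with constants depending on the manifold (Appendix F).

## 4 Conclusion

On spherical geometric graphs, the perturbation that a PE can withstand is set by the size of a cut, and it can be far larger than what LE withstands. We found the exact optimal accuracy up to the equatorial budget, and the optimal order of the PE-stability constant. Both constructions determine positions up to $\mathrm O(p)$, so they can be used directly in PEG layers.

The results are theoretical. The algorithm of Section 3.2 is polynomial but not practical, and its analysis gives no convergence rate. The exact optimum for $\varepsilon>1$ and the case of bounded average degree remain open.

## A Proof of Lemma 2.4

We use the following case of the spherical rearrangement inequality of Baernstein & Taylor (1976): among measurable sets $F$ of given measure, a cap maximizes $\mathbb P(X\in F,\ X'\in F,\ d(X,X')\le h)$. The numerator in the lemma equals $2\sigma(F)V(h)$ minus twice this probability. So it suffices to compute the limit for a cap. By taking complements, assume its radius is $\theta\le\pi/2$.

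A uniform pair at distance $\ell$ can be generated on a uniform great circle. The squared length of the projection of the cap's center onto the plane of that circle has law $\mathrm{Beta}(1,(D-1)/2)$. Hence the circle meets the cap with probability $\sin^{D-1}\theta$. If it does so in an arc of length $b$, then exactly one of the two points lies in the cap with probability $\min(\ell,b)/\pi$.

By dominated convergence, the pair is separated with probability $(\sin^{D-1}\theta+o(1))\ell/\pi$ as $\ell\to0$. Integrating against $\alpha_D\sin^{D-1}\ell$ over $[0,h]$ shows that the limit is $\sin^{D-1}\theta$.

The number of edges leaving the cap therefore has mean $(\sin^{D-1}\theta+o(1))k_*$. Both endpoints of such an edge lie within $r$ of the boundary, and disjoint pairs of nodes are independent. The variance is thus $O(k_*+N^3r^{2D+1})=O(k_*^2/(Nr))=o(k_*^2)$. Chebyshev's inequality finishes the proof. ∎

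## B Proof of Lemma 3.3

Fix a large constant $K$, and let $r'=(Kr^{D+2})^{1/D}$, which is at most $r$ for large $N$. Insert $uv$ whenever $d(x_u,-x_v)\le r'$. By the Chernoff bound, w.h.p. every node receives $(1+o(1))Kr^2\kappa$ new edges and has degree $(1+o(1))\kappa$.

The quadratic forms on $\mathbb S$ form a space of dimension $p(p+1)/2\ge p+1$. Each such form $q$ is even and has Lipschitz constant $O(\|q\|_{L^2(\sigma)})$. So it changes by $O(r\|q\|_{L^2(\sigma)})$ across every old or new edge. On this finite-dimensional space, the ratio of the empirical to the true $L^2$ norm tends to 1 uniformly. The min–max principle gives $\lambda_{p+1}\le K_0r^2$ for large $N$, with $K_0$ depending only on $D$.

Put $f_u=(\kappa/\deg u)^{1/2}(Z_{\mathrm{LE}})_u$. Then $\|f-Z_{\mathrm{LE}}\|_{\mathrm F}^2=o(N)$, and

$$\sum_{uv\in E(H)}\|f_u-f_v\|^2\le\kappa N\lambda_{p+1}.$$

The mean of $\|f_u-f_v\|^2$ over new edges is therefore at most $2K_0/K+o(1)$. On those edges $\|x_u-x_v\|=2-o(1)$. Each endpoint of a random new edge is uniform up to a factor $1+o(1)$. The triangle inequality in $L^2$ gives

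$$2\le\sqrt{2K_0/K}+2\eta(Z_{\mathrm{LE}},Z^\star)/\sqrt N+o(1).$$

Take $K=8K_0$. ∎

## C Proof of Theorem 3.5

Since $A$ and $B$ have the same law, $\mathbb P(A\le h<B)=\mathbb P(B\le h<A)$. So hypothesis (3) is symmetric in the two coordinates of $\gamma$.

**Step 1: the rate of stretching.** Write $\gamma(dx,dy)=\sigma(dx)\gamma_x(dy)$. Let $(X_t)$ move at unit speed along a great circle, with uniform starting point and direction. At any finite set of times, draw $Y_t\sim\gamma_{X_t}$ conditionally independently. For $M\ge1$ and $0<\ell<\pi$, put

$$f_M(\ell)=\mathbb P\big(d(Y_0,Y_\ell)>M\ell\big).$$

This is a version of $\mathbb P(B>MA\mid A=\ell)$. Stationarity and the triangle inequality give $f_M(n\ell)\le nf_M(\ell)$ for positive integers $n$ with $n\ell<\pi$.

The function $f_M$ is lower semicontinuous. Indeed, for continuous $g,g'$,

$$\mathbb E\,g(Y_0)g'(Y_\ell)=\mathbb E\,\bar g(X_0)\bar g'(X_\ell),\qquad \bar g(x)=\int g\,d\gamma_x .$$

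Approximating $\bar g,\bar g'$ in $L^2(\sigma)$ by continuous functions shows that this is continuous in $\ell$. By Stone–Weierstrass, the law of $(Y_0,Y_\ell)$ is weakly continuous in $\ell$. The event defining $f_M$ is open in $(Y_0,Y_\ell,\ell)$, which proves the claim.

Take $\ell_j\to0$ along which $f_M(\ell)/\ell$ attains its lower limit. For any $L\in(0,\pi)$, choose integers $n_j$ with $n_j\ell_j\to L$. The two properties above give $f_M(L)\le L\liminf_{\ell\to0}f_M(\ell)/\ell$. Hence

$$s_M:=\lim_{\ell\to0}\frac{f_M(\ell)}\ell=\sup_\ell\frac{f_M(\ell)}\ell$$

exists in $[0,\infty]$.

Let $M>1$. If $A\ge h/M$ and $B>MA$, then $B>h$. So (3) yields

$$\int_{h/M}^hf_M(\ell)\,\alpha_D\sin^{D-1}\ell\,d\ell\le\varepsilon c_Dh^{D+1}.$$

Dividing by $h^{D+1}$ and letting $h\to0$ gives

$$s_M\,(1-M^{-D-1})\le\varepsilon/\pi. \tag{6}$$

**Step 2: moderate stretching is negligible.** Fix $M>1$ and $1<M'<M''$. Divide $[0,L]$ into $n$ equal steps. With probability at least $1-s_ML$, no step is stretched by a factor larger than $M$. Let $T$ count the steps stretched by a factor larger than $M'$. Then $\mathbb ET\le s_{M'}L$, which is finite by (6) and independent of $n$. On the first event,

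$$d(Y_0,Y_L)\le M'L+TML/n .$$

Letting $n\to\infty$ and using Markov's inequality gives $f_{M''}(L)\le s_ML$. Letting $M''\downarrow1$ gives $s_1\le s_M$. The reverse inequality is trivial, so $s_M=s_1$ for every $M$. Now $M\to\infty$ in (6) gives $s_1\le\varepsilon/\pi$.

Thus $f_1(\ell)\le\varepsilon\ell/\pi$, and $f_1(\ell)-f_M(\ell)=o(\ell)$ for each fixed $M$. Integrating over $\ell\le h$,

$$\mathbb P(A\le h,\ A<B)\le\varepsilon c_Dh^{D+1},\qquad\mathbb P(A\le h,\ A<B\le MA)=o(h^{D+1}).$$

By symmetry, both bounds also hold with $A$ and $B$ exchanged. Therefore

$$\begin{aligned}\mathbb P(B<A\le h)&\le\mathbb P(B\le h,\ B<A\le MB)+\mathbb P(B\le h/M,\ B<A)\\&\le o(h^{D+1})+\varepsilon c_D(h/M)^{D+1}.\end{aligned}$$

Since $M$ is arbitrary, this probability is $o(h^{D+1})$. We conclude that

$$\mathbb P(A\le h,\ A\ne B)\le(\varepsilon+o(1))\,c_Dh^{D+1}. \tag{7}$$

**Step 3: rigid pieces.** For $Q\in\mathrm O(p)$, let $\Gamma_Q=\{(x,Qx):x\in\mathbb S\}$. Two distinct matrices agree only on a $\sigma$-null set. So the sets $\Gamma_Q$ have $\gamma$-null pairwise intersections, and only countably many of them have positive mass. Call the corresponding matrices $Q_1,Q_2,\dots$.

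Draw $X^{(0)}\sim\sigma$. Draw $X^{(1)},\dots,X^{(p)}$ independently and uniformly from the cap of radius $h$ around $X^{(0)}$. Then draw $Y^{(j)}\sim\gamma_{X^{(j)}}$ independently. Any two of these $p+1$ pairs have joint density at most $1\{A\le2h\}/V(h)$ with respect to $\gamma\otimes\gamma$. By (7), with probability $1-O(h)$, the $X^{(j)}$ and the $Y^{(j)}$ have the same Gram matrix.

On that event, some $Q\in\mathrm O(p)$ maps every $X^{(j)}$ to $Y^{(j)}$. Almost surely $X^{(1)},\dots,X^{(p)}$ are linearly independent, so $Q$ is determined by the pairs with $j\ge1$. The joint law is absolutely continuous with respect to $\gamma^{\otimes(p+1)}$. By Fubini's theorem, the event that $(X^{(0)},Y^{(0)})\in\Gamma_Q$ while $\gamma(\Gamma_Q)=0$ is null. Hence $\gamma(\bigcup_i\Gamma_{Q_i})\ge1-O(h)$. Letting $h\to0$ shows that this mass is 1.

So $Y=Q_IX$ for an almost surely unique index $I$, and likewise $Y'=Q_{I'}X'$. For $i\ne j$, the equation $\langle Q_ix,Q_jx'\rangle=\langle x,x'\rangle$ holds only on a $\sigma\otimes\sigma$-null set. Thus $I\ne I'$ implies $A\ne B$ almost surely, and (7) gives

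$$\mathbb P(A\le h,\ I\ne I')\le(\varepsilon+o(1))\,c_Dh^{D+1}. \tag{8}$$

Let $\varphi_i(x)=\mathbb P(I=i\mid X=x)$. By Cauchy–Schwarz, $\mathbb P(I=I'\mid A\le h)\le\sum_i\int\varphi_i^2\,d\sigma$. The left side tends to 1 by (8). Since $\sum_i\varphi_i=1$, each $\varphi_i$ is almost everywhere the indicator of a set $F_i$.

**Step 4: isoperimetry.** The indicator of $I\ne I'$ is at least $|1_{F_i}(X)-1_{F_i}(X')|$ for each $i$, and it equals half the sum of these terms. So (8), Lemma 2.4 and Fatou's lemma give (4).

Write $m_i=\sigma(F_i)$, with $m_1$ the largest. Suppose $\varepsilon\le1$. If $m_1<1/2$, strict concavity gives $J(m_i)>2m_i$ for all $i$. Then $\sum_iJ(m_i)>2$, which contradicts (4). So $m_1\ge1/2$, and $J(1-m_1)=J(m_1)\le\varepsilon$ gives $1-m_1\le\nu(\varepsilon)$.

Suppose $\varepsilon>1$. Since $J(m)/m$ is decreasing, (4) gives $J(m_1)/m_1\le2\varepsilon$. On $(0,1/2]$, the ratio $J(m)/m$ is at least a constant times $m^{-1/D}$. Hence $m_1\ge c\,\varepsilon^{-D}$. ∎

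## D Proof of Theorem 3.4

Implied constants in this section depend only on $D$ and $\varepsilon$.

### D.1 Routing along arcs

W.h.p. there is a measurable map $\iota:\mathbb S\to[N]$ such that, for all $x$ and $u$,

$$d(x,x_{\iota(x)})\le\omega r,\qquad|N\sigma(\iota^{-1}(u))-1|\le\omega. \tag{9}$$

To construct it, take the Voronoi cells of a maximal $(\omega r/2)$-separated set. Each cell has diameter at most $\omega r$. Its expected number of nodes is at least a constant times $N(\omega r)^D=\omega^{-3}\log N$. By the Chernoff and union bounds, w.h.p. all cell counts are within a factor $1\pm\omega/2$ of their means. Divide each cell into parts of equal measure, one for each of its nodes.

Fix points satisfying (9). Let $X,X'$ be independent and uniform, and put $A=d(X,X')$, $U=\iota(X)$ and $U'=\iota(X')$. The law of $(U,U')$ is uniform up to factors $(1\pm\omega)^2$.

When $A\le(1-2\omega)nr$, divide the shortest arc from $X$ to $X'$ into $n$ equal parts and apply $\iota$ to the division points. By (9), consecutive nodes are equal or adjacent in $G$. This gives a walk $W_n$ from $U$ to $U'$ with at most $n$ steps. For larger $A$, let $W_n$ be empty.

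**Lemma D.1.** The walk $W_n$ traverses any given edge at most $2(1+\omega)^2n^{D+1}/N^2$ times in expectation.

*Proof.* A pair of consecutive division points has an $\mathrm O(p)$-invariant law. Its distance $A/n$ has density

$$n\alpha_D\sin^{D-1}(ns)\le n^D\alpha_D\sin^{D-1}s,\qquad 0\le s\le\pi/n .$$

An invariant law on pairs is determined by the law of the distance, so this law is at most $n^D\,\sigma\otimes\sigma$. Apply (9), and sum over the $n$ steps and the two orientations of the edge. ∎

Now let $z\ge0$ be any weights on $E(H)$ with $\|z\|_1\le|E^+|$. Give weight 1 to each edge in $E^-$, and weight $z_e$ to every other edge $e$ of $G$. The total weight is at most $\varepsilon k_*$.

When $A\le(1-2\omega)nr$, the weight of $W_n$ is at least $1-R_z^{nr}(U,U')$. Indeed, either the walk uses a deleted edge, or it is a walk in $H$. Lemma D.1 gives

$$\mathbb E\Big[\big(1-R_z^{nr}(U,U')\big)\,1\{A\le(1-2\omega)nr\}\Big]\le(1+\omega)^2\varepsilon c_D(nr)^{D+1}. \tag{10}$$

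### D.2 The list contains a cheap candidate

For $z=1_{E^+}$, a positive value of $R_z^h(u,v)$ requires a walk in $G$ with at most $h/r$ steps. Hence

$$R^h_{1_{E^+}}(u,v)\le1\{d(x_u,x_v)\le h\}. \tag{11}$$

By (9) and $\omega+r\le\delta^3$, the average of the right side at $h=\delta$ is $(1+O(\delta^2))V(\delta)$. So $1_{E^+}$ is feasible in step 1, and the weights $z$ found there satisfy $\|z\|_1\le|E^+|$.

Let $n=\lfloor\delta/r\rfloor$ and $\delta'=(1-2\omega)nr=(1-O(\delta^2))\delta$. Write $R=R^\delta_z(U,U')$. The constraint in step 1 and (10) give

$$\mathbb E\big|R-1\{A\le\delta'\}\big|=\mathbb ER-V(\delta')+2\,\mathbb E\big[(1-R)1\{A\le\delta'\}\big]=O(\delta)V(\delta).$$

Put $\mathcal N_u=\{v:R_z^\delta(u,v)\ge1/2\}$. By Markov's inequality, for all $x$ outside a set of measure $O(\sqrt\delta)$, the set $\iota^{-1}(\mathcal N_{\iota(x)})$ differs from the cap of radius $\delta'$ around $x$ by measure at most $\sqrt\delta\,V(\delta)$. Hence all but an $O(\sqrt\delta)$ fraction of nodes $u$ have two properties:

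- $|\mathcal N_u|\ge NV(\delta)/2$;
- only an $O(\sqrt\delta)$ fraction of $v\in\mathcal N_u$ have $d(x_u,x_v)>2\delta$.

For such $u$, some anchor lies in $\mathcal N_u$ except with probability $e^{-1/(2\delta)}$. The first such anchor is uniform in $\mathcal N_u$.

Call a node *lost* if it is more than $2\delta$ from its anchor. The expected fraction of lost nodes is $O(\sqrt\delta)$, so w.h.p. this fraction is at most $\delta^{1/4}$.

Let $y^\circ$ send each cluster to the net point nearest the true position of its anchor. Then $d(y_u^\circ,x_u)\le3\delta$ for every node that is not lost. By (9), the left side of (1) for $y^\circ$ is within $O(\delta^{1/4})=o(\tau)$ of the integral. So $y^\circ$ is a candidate.

If neither $u$ nor $v$ is lost, then $d(y^\circ_u,y^\circ_v)-\tau<d(x_u,x_v)$. By (11), the weights $1_{E^+}$ satisfy (2) for $y^\circ$.

Thus, w.h.p., *the output $y$ satisfies (1), and it satisfies (2) for some $z$ with $\|z\|_1\le|E^+|$.*

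### D.3 Every cheap candidate is accurate

Let $m$ be the lower bound on the largest piece in Theorem 3.5. Suppose part 1 fails for some $\zeta$. Then there is a sequence of deterministic instances, with $N\to\infty$, that satisfy (9) and the conclusion of Section D.2 but have $\operatorname{acc}_\zeta<m-\zeta$.

Let $\gamma_N$ be the law of $(X,y_{\iota(X)})$. Pass to a subsequence that converges weakly to some $\gamma$. Its first marginal is $\sigma$. Call its second marginal $\mu$. Since $\int e^{\langle x,x'\rangle}d\sigma(x')$ does not depend on $x$, condition (1) gives

$$0\ge\iint e^{\langle x,x'\rangle}\,d(\mu-\sigma)\,d(\mu-\sigma)=\sum_{j\ge0}\frac1{j!}\Big\|\int x^{\otimes j}\,d(\mu-\sigma)\Big\|^2 .$$

All moments agree, so $\mu=\sigma$.

Fix $h\in(0,1)$ and $\xi>0$. Put $n=\lfloor h/r\rfloor$ and $B=d(y_U,y_{U'})$. For large $N$, the event $\{A<h-\xi,\ B>h+\xi\}$ implies both $A\le(1-2\omega)nr$ and $nr\le B-\tau$. Its indicator is therefore at most

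$$\big(1-R_z^{nr}(U,U')\big)1\{A\le(1-2\omega)nr\}+R_z^{B-\tau}(U,U').$$

By (10) and (2), its probability is at most $(1+\omega)^2(\varepsilon c_Dh^{D+1}+\tau)$. The event is open, so under $\gamma\otimes\gamma$ its probability is at most $\varepsilon c_Dh^{D+1}$. Let $\xi\to0$. Since $A$ has no atoms, (3) follows.

Theorem 3.5 now gives $Q$ with $\gamma\{y=Qx\}\ge m$. Hence

$$\liminf_N\gamma_N\{\|y-Qx\|<\zeta/2\}\ge m .$$

By (9), $\liminf\operatorname{acc}_\zeta\ge m$, which is a contradiction.

**Running time.** There are at most $O(\delta^{-D})^{O(\delta^{-D-1})}=N^{o(1)}$ candidates, because $\delta\ge1/\log\log N$. Each minimization is a linear program of polynomial size. To see this, introduce variables $t_{u,j,v}\le1$ for $0\le j\le N$, with constraints

$$t_{u,0,u}\le0,\qquad t_{u,j,v}\le t_{u,j-1,v},\qquad t_{u,j,v}\le t_{u,j-1,w}+z_{wv}\quad(wv\in E(H)).$$

For fixed $z$, the coordinatewise largest solution is $t_{u,j,v}=1-R_z^{jr}(u,v)$. Walks with more than $N$ steps are never needed. So the constraints in steps 1 and 3 become linear in $t$. This proves part 1.

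### D.4 No PE does better

Fix a pole and radii $\theta_1<\dots<\theta_q$ with $\sum_j\sin^{D-1}\theta_j<\varepsilon$. The boundaries of the corresponding caps divide the sphere into $q+1$ zones. The adversary deletes all edges between different zones. By Lemma 2.4, this is within budget w.h.p.; otherwise it does nothing.

Let $O_0,\dots,O_q$ be independent Haar elements of the subgroup $\mathrm O(D)$ that fixes the pole. Put $x_u'=O_jx_u$ for nodes in zone $j$. The points $x'$ have the same law as $x$, and they give exactly the same cut graph. We may therefore measure the output $Z$ against $x'$, with the $O_j$ independent of $(x,Z)$. Condition on $(x,Z)$, and assume (9).

Fix $b>0$. Call $Q$ *heavy* if $\|Z_u-Qx_u\|\le\zeta$ for at least $bN$ nodes. Suppose $\|Q-Q'\|_{\mathrm{op}}\ge\sqrt\zeta$. A node counted for both matrices has $\|(Q-Q')x_u\|\le2\zeta$, so it lies in a fixed slab of width $4\sqrt\zeta$ about a great subsphere. By (9), this slab holds an $O(\sqrt\zeta)+o(1)$ fraction of the nodes.

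For small $\zeta$ and large $N$, inclusion–exclusion now rules out $\lceil2/b\rceil$ heavy matrices that are pairwise $\sqrt\zeta$-separated. So the heavy matrices are covered by $\lceil2/b\rceil$ balls of radius $\sqrt\zeta$.

Suppose some $Q$ matches $Z$ to $x'$ on at least $bN$ nodes in each of two zones $i\ne j$. Then $QO_i$ and $QO_j$ are heavy. So $O_i^{-1}O_j$ lies within $2\sqrt\zeta$ of one of $\lceil2/b\rceil^2$ matrices determined by $(x,Z)$. The matrix $O_i^{-1}O_j$ has Haar law on $\mathrm O(D)$, which has no atoms since $D\ge2$. By invariance, the probability of this event tends to 0 as $\zeta\to0$, uniformly in $(x,Z)$.

Outside this event, the accuracy is at most the measure of the largest zone plus $qb+o(1)$. For $\varepsilon\le1$, use one cap of measure slightly less than $\nu(\varepsilon)$. For $\varepsilon>1$, use $q=\lceil\varepsilon\rceil-1$ boundaries and zones of equal measure. Choosing $b$ and then $\zeta$ small proves part 2. ∎

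## E Proof of Theorem 3.6

Equivariance follows from uniqueness of the minimizer. Strong convexity gives, for every feasible $\rho$,

$$\Phi_H(\rho)\ge\Phi_H(\rho_H)+\operatorname{avg}(\rho-\rho_H)^2 .$$

Apply this with $\rho=\rho_{H'}$, exchange the two graphs, and add. The quadratic terms of $\Phi_H,\Phi_{H'}$ and the penalties of common edges cancel. Each remaining edge contributes at most $\pi\beta$. This proves part 1.

For part 2, write $\rho=\rho_H$ and $z_e=(\rho_e-r)_+$. The triangle inequality along $W_{uv}$ gives $\rho_{uv}-\rho^\star_{uv}\le\xi+z(W_{uv})$. Therefore

$$2\operatorname{avg}(\pi-\rho^\star)(\rho-\rho^\star)\le2\pi\xi+\beta\|z\|_1 .$$

Since $\rho^\star$ pays no edge penalty,

$$\begin{aligned}0&\ge\Phi_H(\rho)-\Phi_H(\rho^\star)\\&=\operatorname{avg}(\rho-\rho^\star)^2-2\operatorname{avg}(\pi-\rho^\star)(\rho-\rho^\star)+\beta\|z\|_1\\&\ge\operatorname{avg}(\rho-\rho^\star)^2-2\pi\xi .\qquad∎\end{aligned}$$

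## F Proof of Theorem 3.7

**The coordinate map is Lipschitz.** For a pseudometric $\rho$, let $K=\frac1N\cos\rho$ entrywise, and let $Z(\rho)$ be given by (5). Let $S=(K-\mu_{p+1}I)_+$ be the spectral positive part. Then $\sqrt{Np}\,S=Z\Psi^T$, where $\Psi=[\psi_1,\dots,\psi_p]$. Use primes for a second pseudometric.

Since $\|\Psi'^T\Psi\|_{\mathrm{op}}\le1$, the inner product $\langle Z\Psi^T,Z'\Psi'^T\rangle$ is at most the nuclear norm of $Z^TZ'$. That norm equals $\max_Q\langle Z,Z'Q\rangle$. Hence $\eta(Z,Z')\le\sqrt{Np}\,\|S-S'\|_{\mathrm F}$.

By symmetry, assume $\mu_{p+1}\le\mu'_{p+1}$. Raising the threshold in $S$ to $\mu'_{p+1}$ changes at most $p$ eigenvalues. By Weyl's inequality, each changes by at most $\|K-K'\|_{\mathrm F}$. Also, the positive part is the projection onto a convex cone, so it is 1-Lipschitz. Thus $\|S-S'\|_{\mathrm F}\le(1+\sqrt p)\|K-K'\|_{\mathrm F}$, and

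$$\eta\big(Z(\rho),Z(\rho')\big)^2\le Np(1+\sqrt p)^2\operatorname{avg}(\rho-\rho')^2. \tag{12}$$

With Theorem 3.6, this shows that the PE is $C$-stable with $C^2=O(N\beta)$.

**Accuracy.** Let $\rho^\star_{uv}=d(x_u,x_v)$. Its matrix $K=Z^\star Z^{\star T}/N$ has rank $p$, and its nonzero eigenvalues tend to $1/p$. So $\eta(Z(\rho^\star),Z^\star)^2=o(N)$ w.h.p.

Fix $b\in(0,1)$ and assume (9). To route a pair $(u,v)$, draw $X$ uniformly from $\iota^{-1}(u)$ and $X'$ uniformly from $\iota^{-1}(v)$. Use the walk $W_n$ of Section D.1, with

$$n=\lceil jb/r\rceil,\qquad j=\lceil A/b\rceil+1 .$$

For large $N$, we have $A\le(1-2\omega)nr$ and $rn\le\rho^\star_{uv}+3b$. There are $O(1/b)$ possible values of $n$, all of size $O(1/r)$. For a uniform pair $(u,v)$, the law of $(X,X')$ is at most $(1-\omega)^{-2}\sigma\otimes\sigma$. By Lemma D.1, every edge has expected load $O(1/(bk_*))$.

Choose $\beta$ to be $2\pi$ times this bound. Theorem 3.6 and (12) give $\eta(\mathrm{PE}(G),Z^\star)^2=O(b)N$. Take $b$ to be a small constant times $\xi$.

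**Lower bound.** Form $x'$ by negating the last $D$ coordinates of every point whose first coordinate is positive. The points $x'$ are again independent and uniform. Their graph $G'$ differs from $G$ only across the equator. By Lemma 2.4, w.h.p. the graphs differ in at most $(2+o(1))k_*$ edges.

The matrix $\frac1N\sum_ux_ux_u'^T$ tends to $\operatorname{diag}(1/p,0,\dots,0)$. So the two true embeddings have squared $\eta$-distance $(2-2/p+o(1))N\ge(4/3+o(1))N$.

With probability at least $1/3$, the PE is within $\sqrt N/2$ of the truth on both graphs. For large $N$, some realization therefore satisfies the edit bound and has $\eta(\mathrm{PE}(G),\mathrm{PE}(G'))\ge0.15\sqrt N$. This gives $C^2\ge N/(100k_*)$. ∎

**Other manifolds.** The construction of $\iota$ is unchanged. Lemma D.1 holds up to a constant depending on the manifold, for the following reason. Write $X'=\exp_X(nw)$ along a minimizing geodesic. The exponential map has bounded Jacobian up to the diameter, so the law of $(X,w)$ is at most $O(n^D)$ times Liouville measure. The geodesic flow preserves that measure. For $\|w\|\le r$ and $r$ small, the map $(x,w)\mapsto(x,\exp_xw)$ is injective with Jacobian at least $1/2$. So on the event $A\le nr$, each pair of consecutive division points has law at most $O(n^D)\,\sigma\otimes\sigma$. The same routing, together with both parts of Theorem 3.6, proves the remark in Section 3.3.
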